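# Phase Transitions in Gradient Learning with a Fixed Negative Tilt

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tilted gradient learning (TGL) estimates the gradient of a target function by exponentially tilting a locally weighted pairwise square loss. The locality weight diverges as the bandwidth $s$ shrinks, and it sits inside the exponential. We ask what this does to the estimator computed from $m$ samples in $\mathbb R^n$ when the tilt $t<0$ is fixed. For smooth kernels and independent noise with a Lipschitz density, with no moment or symmetry condition, the sharp threshold for consistency is $m^2s^{n+3}(\log m)^{(n+1)/2}\to\infty$. On the consistent side there are three phases, whose exact rates and limit laws we determine for kernels of finite rank. Two are Gaussian. The third has cube-root asymptotics of Chernoff type, although the objective is real analytic. In the root-$m$ phase the tilt disappears from the limit, the score is the Hilbert transform of the noise density, and this score is efficient exactly for Cauchy noise.

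**Keywords:** gradient learning; tilted empirical risk minimization; U-processes; cube-root asymptotics; Hilbert transform

## 1. Introduction

A variable is irrelevant to a smooth target function when the corresponding partial derivative vanishes. An estimate of the gradient therefore allows variable selection without a linear or additive model. The gradient learning (GL) scheme of Mukherjee and Zhou [1] fits first-order Taylor expansions to pairs of observations, with a Gaussian weight of bandwidth $s$ that favors nearby pairs.

The theory of GL consists mainly of upper bounds for convex objectives. For bounded responses and a $\theta$-Hölder input density, the rate in [1] is $m^{-\theta/(2n+4+6\theta)}$. Ye and Xie [2] obtained $m^{-\theta/(4n+8+8\theta)}$ for a sparse variant. Guo [3] analyzed early stopping, and Lv [4] gave capacity-dependent bounds through Rademacher chaos. To cope with outliers, Feng et al. [5] used a robust loss.

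Liu et al. [6] instead applied the tilted risk of Li et al. [7] to the weighted pairwise loss, and found that $t$ near $-1$ works well in simulations. Their error analysis concerns only the population minimizer. Sample bounds for tilted risks, such as [8,9], treat losses of a single observation. A special feature of TGL is that the weight, whose maximum is $s^{-n-2}$, multiplies the tilt, so the bandwidth also controls the shape of the loss. (Lemma 1 of [6] bounds this weight by one, and we do not use the estimates derived from it.) This raises the following question. *At a fixed negative tilt, for which bandwidths is the empirical TGL estimator consistent, and what is the law of its error?*

The closest distribution theory comes from econometrics. With a constant kernel, untilted GL is a normalized form of the density-weighted average derivative of Powell et al. [10]. Cattaneo et al. [11] showed that this statistic remains consistent and asymptotically normal down to $m^2s^{n+2}\to\infty$. Cattaneo et al. [12] recently extended such Gaussian approximations to convex pairwise difference estimators. Cube-root limits were developed for discontinuous criteria by Chernoff [13], Kim and Pollard [14], and Seo and Otsu [15], and Horowitz [16] showed that smoothing such a criterion can restore normality. TGL is neither convex nor discontinuous, and we show that it displays both kinds of behavior. The contributions are as follows.

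- **Sharp threshold.** We give a necessary and sufficient bandwidth condition for consistency, including its logarithmic factor. If it fails, no regularization parameter helps, even a data-dependent one (Theorem 1).
- **Learning rates without moments.** For smooth kernels such as the Gaussian kernel, the empirical estimator attains the rate $m^{-4/(n+9)+\delta}$ in the uniform norm for every $\delta>0$ (Theorem 2).
- **Limit laws and efficiency.** For kernels of finite rank we find the limit law in each phase of Table 1 and in the two transitions between Phases I–III (Theorem 3). We also characterize the noises for which the root-$m$ phase is efficient (Theorem 4).

**Table 1.** The phases for $s=m^{-\beta}$, under the assumptions of Corollary 1 (I–III) and Theorem 1 (IV).

| Phase | Range | Exact order of the error | Limit law |
|---|---|---|---|
| I | $0<\beta<\frac{2}{3n+6}$ | $m^{-1/2}$ | normal, independent of $t$ |
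| II | $\frac{2}{3n+6}<\beta<\frac{4}{5n+6}$ | $(-t)^{1/4}m^{-1}s^{-3(n+2)/4}(\log m)^{-n/2}$ | normal |
| III | $\frac{4}{5n+6}<\beta<\frac{2}{n+3}$ | $\big(m^2s^{n+3}(\log m)^{(n+1)/2}\big)^{-1/3}$ | Chernoff type, independent of $t$ |
| IV | $\frac{2}{n+3}<\beta<\frac{2}{n+1}$ | inconsistent | |

Section 2 sets up the scheme and proves the threshold and the rates. Section 3 derives the limit laws, Section 4 compares noise distributions, and Section 5 concludes.

## 2. Learning Objective

This section states the assumptions, decomposes the empirical risk, and bounds the error of its minimizer.

### 2.1. The Empirical Scheme with Negative Tilt

Let $X\subset\mathbb R^n$ be compact and convex with nonempty interior. We observe independent copies $z_i=(x_i,y_i)$, $1\le i\le m$, of $(x,y)$, where
$$y=f_*(x)+\varepsilon .$$
With $\omega(h)=s^{-n-2}e^{-|h|^2/2s^2}$, the empirical tilted risk of [6] is
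$$\mathcal E_{\mathbf z}(\vec f,t)=\frac1t\log\Big(\frac1{m^2}\sum_{i,j=1}^m\exp\Big\{t\,\omega(x_j-x_i)\big(y_i-y_j+\vec f(x_i)\cdot(x_j-x_i)\big)^2\Big\}\Big).$$
Let $\mathcal H_K^n$ be the $n$-fold reproducing kernel Hilbert space of a nonzero kernel $K$ on $X$. For $\lambda>0$, the estimator is any measurable choice of
$$\vec f_{\mathbf z}\in\arg\min_{\vec f\in\mathcal H_K^n}\big\{\mathcal E_{\mathbf z}(\vec f,t)+\lambda\|\vec f\|_K^2\big\}.\tag{1}$$
A minimizer exists by the representer theorem, since $\mathcal E_{\mathbf z}$ is continuous and nonnegative.

**Assumption 1.** *The kernel $K$ is the restriction of a $C^\infty$ positive semidefinite kernel on $\mathbb R^n$. The function $f_*\in C^3(\mathbb R^n)$ has second and third derivatives bounded by $c_f\ge0$, and $\nabla f_*|_X\in\mathcal H_K^n$.*

**Assumption 2.** *The density $p$ of $x$ is zero outside $X$, Lipschitz on $X$, and positive in its interior. The noise $\varepsilon$ is independent of $x$ and has a Lipschitz density $q$ on $\mathbb R$.*

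**Assumption 3.** *The tilt $t=-\tau<0$ is fixed, and $s=m^{-\beta+o(1)}$ with $0<\beta<2/(n+1)$.*

These assumptions hold throughout. They admit the Cauchy, chi-square and Gaussian noises of [6], as well as their mixtures with Gaussian outliers. Constants $C,c>0$ do not depend on $m$, and inequalities are asserted for large $m$. By convexity of $X$,
$$\int|p(x+h)-p(x)|\,dx\le C|h|.\tag{2}$$

For $g\in\mathcal H_K^n$, write
$$[g]=\|g\|_{C^1(X)},\qquad \|g\|_*^2=\int|g|^2p^2\,dx .$$
The space $\mathcal H_K$ embeds continuously in every $C^k(X)$ [17, Corollary 4.36]. Rescaling $K$ and $\lambda$ together, we may assume $[g]\le\|g\|_K$. Let $\mathcal N(\delta)$ be the covering number of the unit ball of $\mathcal H_K^n$ in the norm $[\cdot]$. The entropy bound for smooth functions [18, Theorem 2.7.1] and Sobolev interpolation [19, Chapter 5] give, for every $\eta\in(0,1)$,
$$\log\mathcal N(\delta)\le C_\eta\delta^{-\eta},\qquad [g]\le C_\eta\|g\|_{L^2(X)}^{1-\eta}\|g\|_K^\eta.\tag{3}$$

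Let $V_n$ be the volume of the unit ball, with $V_0=1$. Put
$$\Lambda=\tau s^{-n-2},\quad L=\log\Lambda,\quad \ell=s\sqrt{2L},\quad N=V_ns^2\ell^n,\quad \mu=\tau\lambda/N .$$
Note that $L\asymp\log m$. Write $e_a(v)=e^{-av^2}$. In any expression involving a displacement $h$, the letter $a$ stands for
$$a(h)=\tau\omega(h)=\Lambda e^{-|h|^2/2s^2}.$$
Thus $a\ge1$ exactly when $|h|\le\ell$.

Let $\varphi$ be the characteristic function of $\varepsilon$ and $H$ the Hilbert transform. Define
$$W=\int|\xi||\varphi(\xi)|^2d\xi,\qquad \psi(v)=2\int_0^\infty\frac{q(v-y)-q(v+y)}{y}\,dy=2\pi Hq(v).$$
The function $\psi$ is bounded and $\mathbb E\psi(\varepsilon)=0$. If $c_q$ is the Lipschitz constant of $q$, Plancherel's identity gives
$$0<W=\iint\frac{(q(v+y)-q(v))^2}{y^2}\,dy\,dv\le2\iint\min\Big(c_q^2,\frac{q(v)^2}{y^2}\Big)dy\,dv=8c_q .$$

**Definition 1.** *Let*
$$\gamma_a(v)=\int\big(e_a(y+v)-e_a(y)\big)^2dy=\sqrt{2\pi/a}\,\big(1-e^{-av^2/2}\big),\qquad \sigma(u)^2=\int_{\mathbb R^n}\gamma_a(uh_1)\,dh .$$
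*The critical radius $\bar r>0$ is the solution of $\sigma(\bar r)=mN\bar r^2$. Put $r_0=m^{-1/2}$ if $p=0$ on $\partial X$, and $r_0=(m\ell)^{-1/2}$ otherwise. Put $r=\max(r_0,\bar r)$.*

The function $\sigma$ is continuous and increasing, and $\sigma(u)/u$ is nonincreasing. Hence $\bar r$ is well defined.

**Lemma 1.** *(a) Let $\phi$ be a fixed function on $(0,\infty)$ with $|\phi(a)|\le C\sqrt a$ for $a\le1$ and $\int_1^\infty|\phi(a)|\,da/a<\infty$. Then, for real $j\ge1$,*
$$\int\phi(a)hh^{\top}dh=N\Big(\int_0^\infty\phi(a)\frac{da}a+o(1)\Big)I_n,$$
$$\int|\phi(a)||h|^jdh\le CN\ell^{j-2},\qquad \int\min(1,\sqrt a)|h|^jdh\le CNL\ell^{j-2}.$$

*(b) We have $\sigma(u)^2=s^n\Lambda^{-1/2}\Gamma(s\sqrt\Lambda\,u)$, where*
$$\Gamma(w)=\sqrt{2\pi}\int_{\mathbb R^n}e^{|x|^2/4}\Big(1-\exp\big\{-\tfrac12w^2x_1^2e^{-|x|^2/2}\big\}\Big)dx .$$
*Moreover, $\Gamma(w)\sim\sqrt{2\pi}(4\pi)^{n/2}w^2$ as $w\to0$, and $\Gamma(w)\sim4\pi V_{n-1}w(4\log w)^{(n-1)/2}$ as $w\to\infty$.*

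**Proof of Lemma 1.** (a) Polar coordinates with $|h|^2=2s^2(L+v)$ give
$$\int\phi(a)|h|^jdh=nN\ell^{j-2}\int_{-L}^\infty\phi(e^{-v})(1+v/L)^{(n+j-2)/2}dv .$$
The last factor is at most $(1+v_+)^{(n+j-2)/2}$. This gives both bounds. The limit follows from dominated convergence and rotational symmetry.

(b) The formula follows from $h=sx$, and the limit at zero from dominated convergence. For large $w$, put $T=4\log w$. Use polar coordinates $x=|x|\theta$ with $|x|^2=T+2\log T+2v$, and let $\zeta=|x|^2/T$. The region $\zeta<1/2$ contributes $O(w^{1/2}T^{n/2})$. The rest equals
$$\sqrt{2\pi}\,wT^{(n-1)/2}\int_{S^{n-1}}\int_{\zeta\ge1/2}e^{v/2}\big(1-\exp\{-\tfrac12\zeta\theta_1^2e^{-v}\}\big)\zeta^{(n-2)/2}dv\,d\theta .$$
The integrand is at most $Ce^{-|v|/2}(1+|v|)^{n/2}$, and $\zeta\to1$ for fixed $v$. The inner integral therefore tends to $\sqrt{2\pi}|\theta_1|$. Finally, $\int|\theta_1|d\theta=2V_{n-1}$. □

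Part (b) gives $\Gamma(w)\asymp\min(w^2,w)\log^{(n-1)/2}(e+w)$. Together with the subadditivity of $1-e^{-v}$, this yields
$$\sigma(\theta u)\le C\sqrt\theta\,\sigma(u)\ \ (0<\theta\le2),\qquad \sigma(1)^2\asymp N/\ell,\qquad \int\gamma_a(u|h|)\,dh\le n\sigma(u)^2.\tag{4}$$
The threshold condition is
$$m^2s^{n+3}(\log m)^{(n+1)/2}\to\infty.\tag{5}$$
Its left side is of order $m^2N\ell$, so (5) is equivalent to $\sigma(1)=o(mN)$. In that case $\bar r\le1$, and $\bar r\sigma(1)\le\sigma(\bar r)\le C\bar r^{1/2}\sigma(1)$ gives
$$m^2N\bar r^2\ge c/\ell,\qquad \bar r\le C(m^2N\ell)^{-1/3}\to0.\tag{6}$$

**Remark 1.** *For fixed $a$, the pairwise loss $1-e_a$ is the minimum error entropy loss [20]. Lemma 1(a) says that TGL mixes these losses with the scale-invariant measure $da/a$. Since $\int_0^\infty(e^{-a}-e^{-av^2})\,da/a=\log v^2$, the mixture behaves like a logarithmic loss. This explains the appearance of the Hilbert transform.*

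### 2.2. Error Decomposition

For observations $z,\tilde z$, put $h=\tilde x-x$ and $\Delta=\varepsilon-\tilde\varepsilon$. The Taylor remainders
$$b=f_*(x)-f_*(x+h)+\nabla f_*(x)\cdot h,\qquad \tilde b=f_*(x)-f_*(x+h)+\nabla f_*(x+h)\cdot h$$
are bounded by $Cc_f|h|^2$. Define
$$d_g(z,\tilde z)=e_a(\Delta+b)-e_a(\Delta+b+g(x)\cdot h).$$
Since $e_a$ is even, $d_g(\tilde z,z)$ is the same expression with $\tilde b$ and $g(x+h)$ in place of $b$ and $g(x)$. Let $D_g=d_g(z,\tilde z)+d_g(\tilde z,z)$ and $\Pi_g(z)=\mathbb E_{\tilde z}D_g(z,\tilde z)$. The Hoeffding decomposition reads
$$U(g):=\frac1{m^2}\sum_{i<j}D_g(z_i,z_j)=U_0(g)+U_1(g)+U_2(g),$$
where
$$U_0(g)=\frac{m-1}m\,\mathbb Ed_g,\qquad U_1(g)=\frac{m-1}{m^2}\sum_i\big(\Pi_g(z_i)-\mathbb E\Pi_g\big),$$
and $U_2$ is completely degenerate and uncorrelated with $U_1$.

**Proposition 1.** *Let $F_0=\exp\{-\tau\mathcal E_{\mathbf z}(\nabla f_*,t)\}\in(0,1]$ and $\Omega(g)=\|\nabla f_*+g\|_K^2-\|\nabla f_*\|_K^2$. Then $F_0\to1$ in probability, and $\hat g=\vec f_{\mathbf z}-\nabla f_*$ minimizes*
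$$J(g)=-\log\big(1-U(g)/F_0\big)+\mu N\Omega(g).$$
*In particular,*
$$U(\hat g)/N+F_0\mu\,\Omega(\hat g)\le0.\tag{7}$$
*If $\mu\ge m^{-C}$, there is a constant $B>0$ such that $\|\hat g\|_K\le m^B$ with probability tending to one.*

**Proof of Proposition 1.** For each $h\neq0$ we have $a(h)\to0$, so $\mathbb EF_0\to1$ by bounded convergence. The formula for $J$ follows from $\tau\mathcal E_{\mathbf z}(\nabla f_*+g,t)=-\log(F_0-U(g))$. Then (7) follows from $J(\hat g)\le J(0)=0$ and $-\log(1-v)\ge v$. Finally, $\mathcal E_{\mathbf z}\ge0$ gives $\mu N\Omega(\hat g)\le-\log F_0$. □

We first estimate the deterministic term.

**Lemma 2.** *(a) Uniformly on sets where $\|g\|_\infty$ is bounded,*
$$U_0(g)/N=\big(W/2+o(1)\big)\|g\|_*^2+O\big(\ell\|g\|_\infty^2+c_f\ell^2\|g\|_\infty\big).$$
*(b) For all $g$,*
$$U_0(g)/N\ge c\,\frac{\big(\|g\|_*^2-C\ell\|g\|_\infty^2\big)_+}{1+\ell^2\|g\|_\infty^2}-Cc_f^2\ell^2 .$$

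**Proof of Lemma 2.** Put $\Xi_a(\xi)=(4\pi a)^{-1/2}e^{-\xi^2/4a}|\varphi(\xi)|^2$. Since $\Delta$ has characteristic function $|\varphi|^2$,
$$M_a(v):=\mathbb E\big[e_a(\Delta)-e_a(\Delta+v)\big]=\int(1-\cos\xi v)\,\Xi_a(\xi)\,d\xi,$$
$$\mathbb Ed_g=\iint p(x)p(x+h)\big\{M_a(b+g(x)\cdot h)-M_a(b)\big\}\,dh\,dx .$$
Let $\kappa(a)=M_a''(0)$. Then $|M_a''|\le\kappa(a)\le2a$. The identity $\int_0^\infty(4\pi a)^{-1/2}e^{-\xi^2/4a}\,da/a=1/|\xi|$ gives $\int_0^\infty\kappa(a)\,da/a=W$.

(a) The expression in braces equals
$$M_a'(b)\,g\cdot h+\tfrac12M_a''(v_*)(g\cdot h)^2,\qquad |v_*|\le|b|+|g\cdot h|.$$
Average the first term over $h$ and $-h$. We have $|M_a'(b)|\le\kappa(a)|b|$ and $|b(x,h)-b(x,-h)|\le Cc_f|h|^3$. By (2), its integral is bounded by
$$Cc_f\|g\|_\infty\int\kappa(a)|h|^4dh\le Cc_fN\ell^2\|g\|_\infty .$$

In the second term, replacing $p(x+h)$ by $p(x)$ costs $O(N\ell\|g\|_\infty^2)$. For fixed $\delta\in(0,1)$, separating the cases $|h|\le\delta$ and $|h|>\delta$ gives
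$$|M_a''(v_*)-\kappa(a)|\le\kappa_\delta(a)+2\kappa(a)|h|/\delta,\qquad \kappa_\delta(a)=\int\xi^2\min(2,C\delta^2\xi^2)\,\Xi_a(\xi)\,d\xi .$$
Since $W<\infty$, we have $\int\kappa_\delta(a)\,da/a\to0$ as $\delta\to0$. Apply Lemma 1(a), and then let $\delta\to0$.

(b) The function $\sqrt{1-\cos v}$ is even and subadditive, so $M_a(v)\le2M_a(b+v)+2M_a(b)$. Hence
$$M_a(b+v)-M_a(b)\ge\tfrac12M_a(v)-\kappa(a)b^2 .$$
The last term integrates to $O(c_f^2N\ell^2)$. In the nonnegative first term, keep only the region $1\le a\le2$. There $|h|\le\ell$, and $M_a(v)\ge cv^2/(1+v^2)$ because $\Xi_a$ is bounded below near zero. Now use (2) and Lemma 1(a) with $\phi=\mathbf 1_{[1,2]}$. □

For the random terms we use two moment inequalities from Giné, Latała and Zinn [21, (3.1), Proposition 2.4 and Section 2.5]. For a centered function $\Pi$, a symmetric completely degenerate kernel $D$, and $k>2$, they give
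$$\Big\|\sum_i\Pi(z_i)\Big\|_{L^k}\le Ck\big(\sqrt m\|\Pi\|_{L^2}+\|\Pi\|_\infty\big),$$
$$\Big\|\sum_{i<j}D(z_i,z_j)\Big\|_{L^k}\le Ck^2\big(m\sup_z\|D(z,\cdot)\|_{L^2}+\|D\|_\infty\big),\tag{8}$$
with a universal $C$. Centering and Hoeffding projection increase the norms on the right by a factor of at most four.

**Lemma 3.** *For $\eta\in(0,1/2]$ and $0<u\le R$,*
$$\mathbb E\sup_{[g]\le u,\ \|g\|_K\le R}|U_1(g)+U_2(g)|\le C_\eta\Big(\frac Ru\Big)^\eta\Big\{Nr_0u+\frac{NLu^2}{\sqrt m}+\frac{\sigma(u)}m+\frac{(\Lambda u)^\eta}{m^2}\Big\}.\tag{9}$$
*For each fixed $B$,*
$$\mathbb E\sup_{\|g\|_K\le m^B}|U_1(g)+U_2(g)|\le m^{-c}N/\ell^2.\tag{10}$$

**Proof of Lemma 3.** (1) *The linear term.* Let $G_a=e_a*q$. Placing the derivatives on $e_a$, or one of them on $q$, gives
$$|G_a'|\le C\min(a,1/a)^{1/2},\qquad |G_a''|\le C\min(a,1).$$
Define
$$\Pi_g^0(z)=-\int G_a'(\varepsilon)\big\{p(x+h)(g(x)+g(x+h))-2p(x)g(x)\big\}\cdot h\,dh.\tag{11}$$
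The term containing $2p(x)g(x)$ integrates to zero by symmetry. For $[g],[g']\le u$, the bound on $G_a''$ and Lemma 1(a) therefore give
$$\|\Pi_g-\Pi_{g'}-\Pi^0_{g-g'}\|_\infty\le CNL(\ell+u)[g-g'].\tag{12}$$
The expression in braces in (11) is bounded by $C[g](|h|+|p(x+h)-p(x)|)$. By (2), Minkowski's inequality and Lemma 1(a),
$$\|\Pi_g^0\|_\infty\le CN[g]/\ell,\qquad \|\Pi_g^0\|_{L^2}\le CN[g]/\sqrt\ell .$$
If $p=0$ on $\partial X$, then $p$ is Lipschitz on $\mathbb R^n$ and both bounds improve to $CN[g]$. Since $m\ell\to\infty$ and $L\ell\to0$,
$$\|U_1(g)-U_1(g')\|_{L^k}\le CkN\big(r_0+Lu/\sqrt m\big)[g-g'].\tag{13}$$

(2) *The degenerate term.* Since $p$ and $q$ are bounded, (4) gives $\sup_z\|(D_g-D_{g'})(z,\cdot)\|_{L^2}\le C\sigma([g-g'])$. Also,
$$|D_g-D_{g'}|\le2\min\big(1,\sqrt a|h|[g-g']\big)\le2\big(\sqrt a|h|[g-g']\big)^\eta,\tag{14}$$
and $\sqrt a|h|\le\Lambda$. Thus (8) gives
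$$\|U_2(g)-U_2(g')\|_{L^k}\le Ck^2\Big\{\frac{\sigma([g-g'])}m+\frac{(\Lambda[g-g'])^\eta}{m^2}\Big\}.\tag{15}$$

(3) *Chaining.* Let $A$ be the expression in braces in (9). By (4), (13) and (15), the increments of $U_1+U_2$ have $L^k$ norm at most $Ck^2A([g-g']/u)^\eta$. The process is continuous and vanishes at zero.

By (3), the index set has nets of radius $2^{-j}u$ and log-cardinality at most $E_j=C_\eta(2^jR/u)^{\eta/4}$. Taking $k=3+E_j$, the expected maximum of the increments linking level $j$ to level $j-1$ is at most $CA(3+E_j)^22^{-j\eta}$. Summation proves (9).

For (10), integrate (14) over $\tilde z$. The conditional $L^1$, $L^2$ and $L^\infty$ norms of $D_g-D_{g'}$ are at most $C_\eta(\Lambda[g-g'])^\eta$ times $s^n$, $s^{n/2}$ and $1$, respectively. The same chaining with $u=R=m^B$ bounds the left side of (10) by
$$C_\eta(\Lambda m^B)^\eta\big(s^nm^{-1/2}+s^{n/2}m^{-1}+m^{-2}\big).$$
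Since $N/\ell^2=s^nm^{o(1)}$ and $\beta n<2$, a small $\eta$ gives (10). □

Lower bounds and limit laws require exact variances.

**Lemma 4.** *Let $0<u=u_m\le1$, and fix $g,g'\in\mathcal H_K^n$.*

*(a) If $c_f\ell=o(u)$, then*
$$m^2\operatorname{Var}\big(U_2(ug)-U_2(ug')\big)=2\|q\|_2^2\int p(x)^2\sigma\big(u|g(x)-g'(x)|\big)^2dx+o\big(\sigma(u)^2\big).$$

*(b) If $p=0$ on $\partial X$, then $\Pi_g^0(z)/N\to\psi(\varepsilon)\mathcal Ag(x)$ in $L^2$, where $\mathcal Ag=2\nabla p\cdot g+p\operatorname{div}g$.*

*(c) Suppose that $m^{-2}+u\ell^{n+1}/m=o(\nu_m)$ and that the covariances of finitely many variables $U(ug_l)/\nu_m$ converge. Then these variables, after centering, converge jointly to a Gaussian vector with the limiting covariances.*

**Proof of Lemma 4.** (a) The density $Q$ of $\Delta$ is bounded and continuous, with $Q(0)=\|q\|_2^2$. Put $v=b+ug(x)\cdot h$ and $v'=b+ug'(x)\cdot h$. Then
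$$\mathbb E(d_{ug}-d_{ug'})^2=\iint p(x)p(x+h)\int Q(y)\big(e_a(y+v)-e_a(y+v')\big)^2dy\,dh\,dx .$$
Since $\gamma_a(v)\le C\sqrt a\,v^2$, Lemma 1(a) shows that the region $a\le1/\ell$ contributes at most $Cu^2NL/\sqrt\ell$. This is $o(\sigma(u)^2)$ because $\sigma(u)^2\ge u^2\sigma(1)^2\ge cu^2N/\ell$. The same bound holds for the reversed pair.

In the region $a>1/\ell$, we have $|h|\le\ell$ and $|v|,|v'|\le C\ell$. For fixed $\delta>0$, uniformly in this region,
$$\int_{|y|>\delta}\big(e_a(y+v)-e_a(y+v')\big)^2dy\le(v-v')^2\int_{|y|>\delta/2}e_a'(y)^2dy=o\big(\gamma_a(v-v')\big).$$
Indeed, the last integral is exponentially small in $a$, whereas $\gamma_a(v-v')\ge ca^{-1/2}(v-v')^2$. We may therefore replace $Q(y)$ by $Q(0)$. By (2) and (4), replacing $p(x+h)$ by $p(x)$ costs $O(\ell\sigma(u)^2)$. Rotational symmetry now gives
$$\mathbb E(d_{ug}-d_{ug'})^2=\|q\|_2^2\int p^2\sigma(u|g-g'|)^2dx+o\big(\sigma(u)^2\big).$$

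For $a>1/\ell$, the corresponding arguments of $e_a$ in $d_{ug}(z,\tilde z)$ and $d_{ug}(\tilde z,z)$ differ by at most $C(c_f\ell+u\ell)|h|=o(u)|h|$. By (4), these two kernels differ by $o(\sigma(u))$ in $L^2$. Passing from $d$ to $D$ thus multiplies the leading term by four.

Finally, $\|e_a'\|_1=2$ and $\|e_a'\|_\infty\le\sqrt a$ give
$$\sup_z\mathbb E_{\tilde z}|D_{ug}(z,\tilde z)|\le Cu\int\min(1,\sqrt a)|h|\,dh\le Cu\ell^{n+1}=o(\sigma(u)).\tag{16}$$
So the Hoeffding projection does not change the leading term. Multiplying by $m^{-2}\binom m2$ proves (a).

(b) The expression in braces in (11) is Lipschitz in $h$ and vanishes at zero. For almost every $x$ it is differentiable at zero, with a derivative of trace $\mathcal Ag(x)$. For each $\delta>0$, its first-order remainder is at most $\delta|h|+C_{x,\delta}|h|^2$. By Fubini's theorem,
$$-\int_0^\infty G_a'(v)\frac{da}a=\int_0^\infty\!\!\int_0^\infty2ye^{-ay^2}\big(q(v-y)-q(v+y)\big)\,da\,dy=\psi(v).$$
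Lemma 1(a) gives convergence almost everywhere, and $\Pi_g^0/N$ is uniformly bounded.

(c) We use the theorem of Jammalamadaka and Janson [22, Theorem 2.1]. For bounded symmetric kernels $D_m$, it states that the standardized sum $S_m=\sum_{i<j}D_m(z_i,z_j)$ is asymptotically normal if
$$\|D_m\|_\infty+m\sup_z\mathbb E|D_m(z,\tilde z)|=o\big(\sqrt{\operatorname{Var}S_m}\big).$$
By $|D_{ug}|\le2$ and (16), this applies to every linear combination with positive limiting variance. The other centered combinations tend to zero by Chebyshev's inequality. □

### 2.3. Main Results

**Theorem 1.** *Let $\nabla f_*\not\equiv0$ on $X$. There is a choice of $\lambda$ for which $\|\vec f_{\mathbf z}-\nabla f_*\|_K\to0$ in probability if and only if*
$$m^2s^{n+3}(\log m)^{(n+1)/2}\to\infty .$$
*If this condition holds, a deterministic choice suffices. If it fails, there is $\delta>0$ such that, for infinitely many $m$, the following holds with probability at least $\delta$: for every $\lambda>0$, every minimizer in (1) is at $K$-distance more than $\delta$ from $\nabla f_*$.*

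**Proof of Theorem 1.** (1) *Sufficiency.* Under (5) we have $m^2N\ge1/\ell$. For small $\eta$, it follows that
$$\mu^2:=\ell^2+r_0+\frac{L^2}{\sqrt m}+\frac{\sigma(1)}{mN}+\frac{\Lambda^\eta}{m^2N}\to0 .$$
Take $\lambda=\mu N/\tau$ with this $\mu$. Apply (9) with $u=R=2^j\in[1,2m^B]$, divide by $4^j$, and sum the $O(L)$ resulting bounds. This gives
$$\sup_{\|g\|_K\le m^B}\frac{|U_1(g)+U_2(g)|}{1+\|g\|_K^2}=O_P(N\mu^2).$$
Let $\Phi(g)\ge0$ be the first term on the right in Lemma 2(b). By (7),
$$\Phi(\hat g)+F_0\mu\,\Omega(\hat g)\le O_P(\mu^2)\big(1+\|\hat g\|_K^2\big).$$
Since $\Omega(g)\ge\frac12\|g\|_K^2-2\|\nabla f_*\|_K^2$, we obtain in turn
$$\|\hat g\|_K=O_P(1),\qquad \Omega(\hat g)\le o_P(1),\qquad \|\hat g\|_*=o_P(1).$$
As $p>0$ in the interior of $X$, a bounded sequence in $\mathcal H_K^n$ that tends to zero in $\|\cdot\|_*$ tends weakly to zero. Hence $\langle\hat g,\nabla f_*\rangle_K=o_P(1)$, and
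$$\|\hat g\|_K^2=\Omega(\hat g)-2\langle\hat g,\nabla f_*\rangle_K\le o_P(1).$$

(2) *Necessity.* Put $\nu=\sigma(1)/m$. If (5) fails, then $N\le C\nu$ along a subsequence, to which we restrict. Since $\beta<2/(n+1)$, we have $m^2\nu\ge m^c$. Lemma 2(a) and (9), with small $\eta$, give for fixed $\delta\le1$
$$\mathbb E\sup_{\|g\|_K\le\delta}|U(g)|\le\big(C\sqrt\delta+o(1)\big)\nu.\tag{17}$$

Now take $g_0=-\nabla f_*$. The mean of $U(g_0)/\nu$ is bounded by Lemma 2(a), and $U_1(g_0)/\nu\to0$ in $L^2$ by (13). Lemma 1(b) gives $\sigma(v)^2/\sigma(1)^2\to v$, with the bound $\max(1,v^2)$. By Lemma 4(a), the variance of $U(g_0)/\nu$ tends to
$$2\|q\|_2^2\int p^2|\nabla f_*|\,dx>0.$$
Lemma 4(c) applies because $m^2\nu\to\infty$ and $\ell^{n+1}=o(\sigma(1))$. Hence $\liminf\mathbb P\{U(g_0)\le-\nu\}>0$.

Choose $\delta$ small in (17). With probability bounded away from zero, we have both $U(g_0)\le-\nu$ and $U(g)\ge-\nu/2$ for all $\|g\|_K\le\delta$. On this event, the zero field has a smaller empirical risk than every field within distance $\delta$ of $\nabla f_*$. It also has zero penalty, so none of those fields is a minimizer for any $\lambda$. □

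**Remark 2.** *Up to the logarithm, (5) is stronger by one power of $s$ than the condition $m^2s^{n+2}\to\infty$ for the untilted statistic in [11]. It is the same for every fixed $t<0$, however small $|t|$ is.*

**Theorem 2.** *Assume (5) and $m^{-C}\le\mu\to0$.*

*(a) If $\dim\mathcal H_K<\infty$, then $\|\vec f_{\mathbf z}-\nabla f_*\|_K=O_P(r+c_f\ell^2+\mu)$.*

*(b) If $\inf_Xp>0$, then $\|\vec f_{\mathbf z}-\nabla f_*\|_{C^1(X)}=O_P\big(m^\delta(r+\ell^2+\sqrt\mu)\big)$ for every $\delta>0$. In particular, $s=m^{-2/(n+9)}$ and $\lambda=s^{n+2}/m$ give*
$$\|\vec f_{\mathbf z}-\nabla f_*\|_{C^1(X)}=O_P\big(m^{-4/(n+9)+\delta}\big).$$

**Proof of Theorem 2.** Let $r_*=r+c_f\ell^2+\mu$ in case (a), and $r_*=r+\ell^2+\sqrt\mu$ in case (b). For dyadic $u\in[r_*,2m^B]$, consider the $O(L)$ shells
$$\mathcal S_u=\{g:\ u/2<[g]\le u,\ \|g\|_K\le m^B\}.$$
Let $\chi$ be a large constant in case (a). In case (b), let $\chi=m^{\delta/3}$, where we may assume $\delta$ is as small as needed.

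On each shell, $\|g\|_*\ge u/\chi$, and (9) holds with prefactor at most $\chi$. In case (a) this follows from equivalence of norms, with $R=Cu$. In case (b) it follows from (3), with $R=2m^B$ and $\eta$ small.

Since $\chi^2\ell\to0$, Lemma 2 gives the following on $\mathcal S_u$, using part (a) for $u\le1$ and part (b) for $u>1$:
$$\frac{U_0(g)}N\ge\begin{cases}cu^2/\chi^2-Cc_f\ell^2u,&u\le1/\ell,\\ c/(\chi\ell)^2,&u>1/\ell.\end{cases}$$
Also $\mu\Omega(g)\ge-C\mu$, and in case (a) $\mu\Omega(g)\ge-C\mu u$. By (7) and (10), the probability that $\hat g$ lies in a shell with $u>1/\ell$ tends to zero.

Let $A$ be a large constant and $A\chi^3r_*\le u\le1/\ell$. If $\hat g\in\mathcal S_u$, then (7) forces $\sup_{\mathcal S_u}|U_1+U_2|\ge cNu^2/\chi^2$. By Markov's inequality and (9), this has probability at most
$$C\chi^3\Big\{\frac{r_0}u+\frac L{\sqrt m}+\frac{\sigma(u)}{mNu^2}+\frac{(\Lambda u)^\eta}{m^2Nu^2}\Big\}\le C\chi^3\Big\{\frac ru+\frac L{\sqrt m}\Big\}.$$
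Here we used $\sigma(u)/u\le\sigma(\bar r)/\bar r=mN\bar r$, the bound (6), and $(\Lambda/\ell)^\eta\ell\le1$ for small $\eta$. The sum over shells is at most $C/A+C\chi^3L^2/\sqrt m=C/A+o(1)$. With Proposition 1, this proves $[\hat g]=O_P(\chi^3r_*)$.

For the last assertion, (6) shows that $\bar r\le m^{-4/(n+9)+o(1)}$. The same bound holds for $\ell^2$, for $\sqrt\mu$, and for $r_0\le m^{-(n+7)/(2n+18)}$. □

**Remark 3.** *For large $n$, the exponent $4/(n+9)$ is about eight times the value $1/(2n+10)$ obtained by setting $\theta=1$ in the rate of [1]. The hypotheses differ: we need a smoother kernel and independent noise with a Lipschitz density, but no moment of the response. We do not claim minimax optimality among all estimators.*

## 3. Limit Distributions

This section shows that $r$ is the exact scale of the error when the bias is negligible. Let $\dim\mathcal H_K<\infty$, as for polynomial kernels. Put
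$$\Gamma_w(v)=\Gamma(wv)/\Gamma(w)\ \ (0<w<\infty),\qquad \Gamma_0(v)=v^2,\qquad \Gamma_\infty(v)=v .$$
Let $\mathbb Y$ and $\mathbb Z_w$ be independent centered Gaussian processes on $\mathcal H_K^n$, with $\mathbb Y$ linear, $\mathbb Z_w(0)=0$, and
$$\mathbb E\,\mathbb Y(g)^2=\mathbb E\psi(\varepsilon)^2\int(\mathcal Ag)^2p\,dx,\qquad \mathbb E\big(\mathbb Z_w(g)-\mathbb Z_w(g')\big)^2=2\|q\|_2^2\int\Gamma_w(|g-g'|)\,p^2dx .$$
The process $\mathbb Z_w$ exists because, by Definition 1, the last expression is a squared Hilbert distance or a limit of such distances. The process $\mathbb Z_0$ is linear, whereas $\mathbb Z_\infty$ is a multiple of Brownian motion along every line.

**Theorem 3.** *Assume $\dim\mathcal H_K<\infty$, condition (5), $\mu\ge m^{-C}$, and $c_f\ell+\mu=o(r)$. Assume also that $p=0$ on $\partial X$ or $r_0=o(\bar r)$. Along any subsequence on which*
$$\frac{r_0}r\to\alpha_1,\qquad \frac{\sigma(r)}{mNr^2}\to\alpha_2,\qquad s\sqrt\Lambda\,r\to w\in[0,\infty],$$
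*we have $\max(\alpha_1,\alpha_2)=1$ and*
$$\frac{\vec f_{\mathbf z}-\nabla f_*}r\ \xrightarrow{\ d\ }\ \arg\min_{g\in\mathcal H_K^n}\Big\{\frac W2\|g\|_*^2+\alpha_1\mathbb Y(g)+\alpha_2\mathbb Z_w(g)\Big\}.\tag{18}$$
*The minimizer on the right exists and is unique almost surely.*

**Proof of Theorem 3.** Both ratios defining $\alpha_1,\alpha_2$ are at most one, and for each $m$ one of them equals one. By Theorem 2(a), $\hat g/r$ is tight. It minimizes $g\mapsto J(rg)/(Nr^2)$.

(1) *Finite-dimensional distributions.* By Lemma 2(a), $U_0(rg)/(Nr^2)\to\frac W2\|g\|_*^2$ locally uniformly.

If $p=0$ on $\partial X$, then (12) and Lemma 4(b) show that the covariances of $U_1(rg)/(Nr^2)$ converge to those of $\alpha_1\mathbb Y$. Indeed, the remainder in (12) contributes $O(L\ell+L/\sqrt m)$ in $L^2$. If $r_0=o(\bar r)$, then $\alpha_1=0$ and this term tends to zero by (13).

By Lemma 1(b), $\sigma(rv)^2/\sigma(r)^2\to\Gamma_w(v)$, with the bound $\max(1,v^2)$. Lemma 4(a) and polarization show that the covariances of $U_2(rg)/(Nr^2)$ converge to those of $\alpha_2\mathbb Z_w$. The terms $U_1$ and $U_2$ are uncorrelated. Lemma 4(c) applies with $u=r$ and $\nu_m=Nr^2$, because (6) gives
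$$\frac1{m^2Nr^2}\le C\ell\to0,\qquad \frac{\ell^{n+1}}{mNr}\le\frac{CL}{m\ell r}\le CL\sqrt{N/\ell}\to0 .$$

(2) *Tightness.* Fix a small $\eta$. By (4), (6), (13) and (15), the increments of $(U_1+U_2)(rg)/(Nr^2)$ on bounded sets have $L^k$ norm at most $C_k[g-g']^\eta$, for every $k$. Kolmogorov's criterion gives tightness for locally uniform convergence.

On bounded sets, $U(rg)=O_P(Nr^2)=o_P(1)$ and $\mu\Omega(rg)/r^2=O(\mu/r)=o(1)$, uniformly. Since $F_0\to1$, the process $J(rg)/(Nr^2)$ converges weakly to the process in (18).

(3) *The minimizer.* The increments of the Gaussian part have variance at most $C(\|g-g'\|_K+\|g-g'\|_K^2)$. By Dudley's bound, its expected supremum on a ball of radius $R\ge1$ is at most $CR$. The Borel–Cantelli lemma along $R=2^j$ shows that the process in (18) tends to infinity almost surely as $\|g\|_K\to\infty$. It therefore has a minimizer.

If $\alpha_2=0$, uniqueness follows from strict convexity. Otherwise we use [14, Lemma 2.6]: a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one minimizer. The argmax theorem [18, Theorem 3.2.2] states that locally uniform weak convergence, tightness of the minimizers and uniqueness in the limit imply convergence of the minimizers. This gives (18). □

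**Corollary 1.** *Under the assumptions of Theorem 3, let $p=0$ on $\partial X$. Then (18) holds along the whole sequence in the following cases.*

*(I) If $\beta<\frac2{3n+6}$, then $r=m^{-1/2}$ and $(\alpha_1,\alpha_2)=(1,0)$. The limit is normal.*

*(II) If $\frac2{3n+6}<\beta<\frac4{5n+6}$, then $(\alpha_1,\alpha_2,w)=(0,1,0)$. The limit is normal, and*
$$r^2\sim\frac{\sqrt{2\pi\tau}\;\pi^{n/2}}{V_n^2\,m^2s^{3(n+2)/2}L^n}.$$

*(III) If $\beta>\frac4{5n+6}$, then $(\alpha_1,\alpha_2,w)=(0,1,\infty)$, and*
$$r^3\sim\frac{4\pi V_{n-1}\big\{\frac23((5n+6)\beta-4)\log m\big\}^{(n-1)/2}}{V_n^2\,m^2s^{n+3}(2L)^n}.$$

**Proof of Corollary 1.** With $\bar w=s\sqrt\Lambda\,\bar r$, the equation defining $\bar r$ becomes
$$\frac{\bar w^4}{\Gamma(\bar w)}=\frac{s^{n+4}\Lambda^{3/2}}{m^2N^2}=m^{(5n+6)\beta/2-2+o(1)}.$$
Hence $\bar w\to0$ if $\beta<4/(5n+6)$. If $\beta>4/(5n+6)$, then $\bar w\to\infty$ and $3\log\bar w\sim((5n+6)\beta/2-2)\log m$. The two asymptotics in Lemma 1(b) give the displayed formulas for $\bar r$. Comparing them with $m^{-1/2}$ gives the boundary $2/(3n+6)$. □

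The bias condition $c_f\ell=o(r)$ always holds for affine targets, which are the targets simulated in [6]. For other targets it holds in Phase III when $\beta>2/(n+6)$.

**Remark 4.** *Take $n=1$, $K\equiv1$ and $f_*$ affine. In Phase III, Brownian scaling turns (18) into*
$$(m^2s^4L)^{1/3}\big(\vec f_{\mathbf z}-f_*'\big)\ \xrightarrow{\ d\ }\ \Big(\frac{4\pi\int q^2}{W^2\int p^2}\Big)^{1/3}\arg\min_{v\in\mathbb R}\{v^2+\mathbb B(v)\},$$
*where $\mathbb B$ is two-sided standard Brownian motion. The last factor has Chernoff's distribution [13]. The objective is real analytic for every $m$, yet its rescaled limit is nowhere differentiable.*

## 4. Efficiency under Different Noises

In Phase I, the limit in (18) is $-W^{-1}$ times the representer of $\mathbb Y$ in the inner product of $\|\cdot\|_*$. Its covariance is an operator depending only on $p$ and $\mathcal H_K$, multiplied by
$$S(q)=\mathbb E\psi(\varepsilon)^2/W^2 .$$
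We compare this factor with the Fisher information $I(q)=\int_{q>0}q'^2/q\in(0,\infty]$.

**Theorem 4.** *For every Lipschitz density $q$,*
$$S(q)=\frac{4\pi^2\int q^3}{3W^2}\ \ge\ \frac1{I(q)} .$$
*Equality holds if and only if $q$ is a Cauchy density, with arbitrary location and scale.*

The cubic identity in the proof is familiar from free Fisher information [23]. The equality case is a form of the known classification for the half-Laplacian Liouville equation; see [24]. We include short arguments for both.

**Proof of Theorem 4.** The function $\Psi=q+iHq$ belongs to the Hardy spaces $H^2$ and $H^\infty$ of the upper half-plane. Thus $\Psi^3\in H^1$ has integral zero. Its real part gives $\int q(Hq)^2=\frac13\int q^3$, which proves the formula.

If $I(q)=\infty$, the inequality is strict. Otherwise $q'\in L^2$, and Plancherel's identity and the Cauchy–Schwarz inequality give
$$W=-\int\psi q'\le\big(\mathbb E\psi(\varepsilon)^2\,I(q)\big)^{1/2}.$$
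Equality means that $q'=-c\,qHq$ almost everywhere for some $c>0$. Then $\Psi'-\frac{ic}2\Psi^2\in H^2$ has zero real part on the line, so it vanishes. Solving this differential equation in the upper half-plane gives
$$\Psi(\zeta)=\frac{2i}{c(\zeta-\zeta_0)} .$$
Boundedness forces $\operatorname{Im}\zeta_0<0$, so $q=\operatorname{Re}\Psi$ is a Cauchy density. The converse follows from the first row of Table 2 by translation and scaling. □

**Table 2.** Exact values for three standard noise densities.

| Noise | $\int q^3$ | $W$ | $S(q)$ | $I(q)$ | Efficiency $1/(S(q)I(q))$ |
|---|---|---|---|---|---|
| Cauchy | $3/(8\pi^2)$ | $1/2$ | $2$ | $1/2$ | $1$ |
| Laplace | $1/12$ | $1$ | $\pi^2/9$ | $1$ | $9/\pi^2\approx0.912$ |
| Gaussian | $1/(2\sqrt3\pi)$ | $1$ | $2\pi/(3\sqrt3)$ | $1$ | $3\sqrt3/(2\pi)\approx0.827$ |

**Remark 5.** *The design factor can be optimal too. For $K\equiv1$ and affine $f_*$, the covariance in Phase I is*
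$$4S(q)\int p\,\nabla p\,\nabla p^{\top}dx\Big/\Big(\int p^2\Big)^2 .$$
*Let $p(x)=c(1-|x|^2)_+$. Then $\nabla p=-2cx$ on the unit ball, and integration by parts gives $\int p^2=4c\,\mathbb Ex_1^2$. The covariance is therefore $S(q)\operatorname{Cov}(x)^{-1}$. With Cauchy noise this is the Cramér–Rao bound for the slope. TGL attains it at every fixed $t<0$, without knowing the location or scale of the noise.*

## 5. Conclusions

At a fixed negative tilt, the bandwidth of TGL governs both the locality and the roughness of the objective. As the bandwidth decreases, the estimator passes from a root-$m$ law with a Hilbert transform score to a slower normal law, and then to a cube-root law. It loses consistency exactly when $m^2s^{n+3}(\log m)^{(n+1)/2}$ ceases to diverge.

These results concern global minimizers, fixed dimension, noise independent of the input, and the bandwidth range of Assumption 3. The limit laws also require a kernel of finite rank and negligible bias. Limit laws for kernels of infinite rank remain open, as does the behavior of gradient descent in the cube-root phase.
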